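# The Price of Convexity in Pointwise Minimum Norm Control of Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing pointwise minimum norm designs for hybrid systems require the value of the control Lyapunov function after a jump to be convex in the input. The cost of this requirement, measured by the Euclidean gain $\sup |u|/|x|$, is studied for linear jump maps $x^+=Ax+Bu$ with $B$ invertible. If $A$ is normal with $m$ distinct eigenvalue moduli above one and $B$ has condition number $\kappa$, the best such design exceeds the optimal gain by a worst-case factor of exactly $2m\kappa$. For nonnormal $A$, a root-type bound with a sharp exponent is obtained. The lower bounds hold against globally Lipschitz static stabilizers. For each fixed $N$ there are plants on which they persist when the Lyapunov function may have $N$ convex pieces. Examples show that the loss is unbounded already in the plane.

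## I. Introduction

Artstein [1] and Sontag [2] showed how to turn a control Lyapunov function (CLF) into a stabilizing feedback. Freeman and Kokotović [3] studied the feedback that applies, at each state, the smallest input producing a prescribed decrease of the CLF. Sanfelice [4] carried this design over to hybrid systems, and so to discrete time. To obtain a unique and continuous minimizer, he assumes that the change of the CLF is convex in the input. The assumption is automatic for input-affine flows, but it restricts the CLF even for linear jumps. As noted in [4], the resulting law is minimal only relative to the chosen CLF and decrease rate. This raises the question of how small the law can be made by choosing them as well as possible.

Convex Lyapunov functions are known to be restrictive in other settings. The closest result is due to Blanchini and Savorgnan [5]: a linear system that can be stabilized through a switching signal need not have a convex CLF. Jongeneel and Schwan [6] give obstructions to convex CLFs for nonlinear flows. Ahmadi and Jungers [7] show that no bounded number of quadratic pieces certifies all systems that are stable under arbitrary switching. Christopherson and Jafari [8] derive lower bounds on feedback growth from Brockett's condition. To our knowledge, the gain lost to convexity has not been quantified, nor shown to be positive for linear time-invariant plants.

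In this paper, we consider jump maps $Ax+Bu$ with $B$ invertible. We normalize $\|B\|=1$, write $\kappa=\|B^{-1}\|$, and let $m\ge1$ be the number of distinct moduli larger than one among the eigenvalues of $A$. Let $\gamma_*$ be the infimal gain of any stabilizing control. Let $\gamma_{\rm mn}$ be the infimal gain of the laws of [4], over all CLFs and decrease rates that satisfy the convexity assumption. We prove the following.

- For normal $A$, $\gamma_{\rm mn}\le 2m\kappa\gamma_*$. The constant is optimal for every $m$ and $\kappa$, even among diagonal plants (Theorem 3.5).
- If the off-diagonal part of a Schur form of $A$ has small norm $\nu$ and entrywise nilpotency index $k\geq2$, then the worst value of $\gamma_{\rm mn}$ subject to $\gamma_*\le\gamma$ is of order $m\kappa(\nu^{k-1}\gamma)^{1/k}$ for small $\gamma$. The constant lies between $0.99$ and $2.01$ (Theorem 3.6).
- The ratio $\gamma_{\rm mn}/\gamma_*$ is unbounded over diagonal planar plants as $\kappa$ grows (Example 4.1).

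In each lower bound, the small gain is achieved by a globally Lipschitz, exponentially stabilizing state feedback, so the loss is not a cost of continuity. In the first two results, it also survives any prescribed finite number of convex pieces or logic modes, with a plant that depends on that number.

Section II defines the gains to be compared. Section III contains the upper bound and the constructions that match it. Two examples are worked out in Section IV.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\operatorname{spr}(A)$ is the spectral radius. We identify $\mathbb C^p$ with $\mathbb R^{2p}$, write $\mathrm i$ for the imaginary unit, and write $^*$ for the conjugate transpose. A map $F$ is *homogeneous* if $F(sx)=sF(x)$ for all $s\ge0$, and $F^j$ is its $j$-th iterate. We set $\operatorname{clip}(s):=\min\{1,\max\{0,s\}\}$.

## II. Preliminaries on Minimum Norm Laws and Their Gains

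We consider hybrid systems in the sense of [4] with empty flow set and unconstrained jumps:
$$
x^+=Ax+Bu,\qquad (x,u)\in\mathbb R^n\times\mathbb R^n. \tag{1}
$$
The set to be stabilized is the origin. We assume that $\operatorname{spr}(A)>1$, that $B$ is invertible, and that $\|B\|=1$. The last condition is harmless, since rescaling $B$ rescales all the gains below by a common factor.

**Definition 2.1 (minimum norm law [4]).** A continuous function $V:\mathbb R^n\to\mathbb R$ is a *CLF* for (1) if $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$ and, for some positive definite $\alpha_3$, the set
$$
\mathcal T_d(x):=\{u: V(Ax+Bu)-V(x)\le-\alpha_3(|x|)\}
$$
is nonempty for each $x$. Suppose that

**(M2d)** for each $x\ne0$, the function $u\mapsto V(Ax+Bu)$ is convex.

Then the *pointwise minimum norm law* is $\rho_d(x):=\arg\min\{|u|:u\in\mathcal T_d(x)\}$.

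In [4], the decrease condition is written with an infimum over $u$. For (1) this infimum is attained, so the two formulations agree.

**Definition 2.2 (gains).** The *gain* of a feedback $\varphi$ is $\sup_{x\ne0}|\varphi(x)|/|x|$. A *regular stabilizer* is a globally Lipschitz homogeneous feedback that makes the origin globally exponentially stable. A set $\Omega$ is *$\gamma$-invariant* if for each $x\in\Omega$ there is $u$ with $|u|\le\gamma|x|$ and $Ax+Bu\in\Omega$. We define:

- $\gamma_*$, the infimum of the $\gamma$ such that every initial state can be driven asymptotically to zero by inputs satisfying $|u_j|\le\gamma|x_j|$;
- $\gamma_{\rm reg}$, the infimum of the gains of regular stabilizers;
- $\gamma_{\rm mn}$, the infimum of the gains of $\rho_d$ over all $(V,\alpha_3)$ satisfying (M2d);
- $\gamma_N$, the infimum of the $\gamma$ for which some union of at most $N$ compact convex sets is a $\gamma$-invariant neighborhood of the origin.

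Since $B$ is invertible, (M2d) says that $V$ is convex. The set $\{V\le1\}$ is then compact, convex, and invariant under $\rho_d$. Hence
$$
\gamma_*\le\gamma_{\rm reg},\qquad \gamma_N\le\gamma_1\le\gamma_{\rm mn}. \tag{2}
$$

A lower bound on $\gamma_N$ also applies to two natural extensions of [4]. In the first, $V$ is the minimum of $N$ convex positive definite functions. In the second, the controller has a logic variable $q\in\{1,\dots,N\}$ and does not increase a function $V(q,x)$ that is convex and positive definite in $x$. In the latter case, the invariant set is $\bigcup_q\{x:V(q,x)\le1\}$.

We use the following standard fact.

**Lemma 2.3.** *If $F$ is continuous and homogeneous and every solution to $x^+=F(x)$ converges to zero, then the origin is globally exponentially stable.*

*Proof.* The open sets $\{x:|F^j(x)|<1/2\}$, $j\ge1$, cover the unit sphere, so finitely many of them do. By homogeneity, every solution halves its norm within a bounded number of steps. In between, it grows by at most the factor $\max_{|x|=1}|F(x)|$ per step. ∎

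## III. Bounds on the Gain of Minimum Norm Laws

### A. An upper bound

Let $U^*AU=\Delta+S$ be a Schur form, with $U$ unitary, $\Delta$ diagonal, and $S$ strictly upper triangular. Set $\nu:=\|S\|$. Let $k$ be the least positive integer for which the $k$-th power of the matrix $(|S_{ij}|)$ vanishes. With $m$ and $\kappa$ as in Section I, we say that (1) has *type* $(m,\kappa,k,\nu)$.

Set $\eta(0):=0$. For $\gamma>0$, let $\eta(\gamma)$ be the positive solution of
$$
\gamma\left(\frac1\eta+\frac{\nu}{\eta^2}+\dots+\frac{\nu^{k-1}}{\eta^k}\right)=1 .
$$
The function $\eta$ is continuous and increasing. If $A$ is normal, then $k=1$, $\nu=0$, and $\eta(\gamma)=\gamma$.

**Proposition 3.1.** *Every system (1) of type $(m,\kappa,k,\nu)$ satisfies $\gamma_*>0$ and*
$$
\gamma_{\rm mn}\le 2m\kappa\,\frac{\|A\|}{\operatorname{spr}(A)}\,\eta(\gamma_*).
$$

*Proof.* Fix $\gamma>\gamma_*$. We first use a small-gain argument to show that
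$$
\operatorname{spr}(A)-1\le2m\,\eta(\gamma). \tag{3}
$$
The eigenvalue moduli divide $[1,\operatorname{spr}(A)]$ into $m$ intervals. If (3) fails, the midpoint $r$ of the longest one is farther than $\eta(\gamma)$ from every eigenvalue modulus.

For $|s|=r$, we have $((sI-\Delta)^{-1}S)^k=0$. As in Henrici [9], it follows that
$$
(sI-\Delta-S)^{-1}=\sum_{j=0}^{k-1}\big((sI-\Delta)^{-1}S\big)^j(sI-\Delta)^{-1}.
$$
Therefore $G:=\max_{|s|=r}\|(sI-A)^{-1}B\|<1/\gamma$.

Choose $x_0\neq0$ in the real invariant subspace associated with the eigenvalues of modulus larger than $r$. Take a solution from $x_0$ that converges to zero with $|u_j|\le\gamma|x_j|$. Extend it to $j<0$ within that subspace, using zero input. The sequences $\tilde x_j=r^{-j}x_j$ and $\tilde u_j=r^{-j}u_j$ are square summable over $\mathbb Z$ and satisfy $r\tilde x_{j+1}=A\tilde x_j+B\tilde u_j$. Parseval's identity gives
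$$
\|\tilde x\|_2\le G\|\tilde u\|_2\le G\gamma\|\tilde x\|_2<\|\tilde x\|_2 .
$$
This contradiction proves (3). By continuity, (3) also holds for $\gamma=\gamma_*$, so $\gamma_*>0$.

Next, let $r'>\operatorname{spr}(A)$ and $K:=-(1-1/r')B^{-1}A$. Then $A+BK=A/r'$ is Schur stable. Let $P>0$ solve $(A+BK)^\top P(A+BK)-P=-2I$. The pair $V(x)=x^\top Px$, $\alpha_3(s)=s^2$ satisfies (M2d), and $Kx\in\mathcal T_d(x)$. Thus
$$
\gamma_{\rm mn}\le\|K\|\le\kappa\|A\|(r'-1)/r'.
$$
Let $r'\downarrow\operatorname{spr}(A)$ and apply (3). ∎

### B. A lower bound for finitely many convex pieces

In the rest of this section, $N\ge1$ is an integer and $\zeta:=e^{\mathrm i\pi/N}$. The next result concerns an unstable mode that does not rotate, placed next to modes that rotate by about $\pi/N$ per step.

**Proposition 3.2.** *Given $\kappa\ge1$ and $\delta>0$, consider the system with state $x=(y,z)\in\mathbb C\times\mathbb C^p$ given by*
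$$
y^+=(1+\delta)y+u_y/\kappa,\qquad z^+=Mz+u_z .
$$
*Suppose that $\kappa\delta\le\theta$ and $\|M-\zeta I\|\le\theta$ for some $\theta\le10^{-3}N^{-3}$. Then $\gamma_N\ge\kappa\delta/(1+2\theta)$.*

*Proof.* Set $\gamma:=\kappa\delta/(1+2\theta)$, so that $\gamma\le\theta$ and $\delta\le\theta$. Suppose that $\Omega$ is a $\gamma$-invariant neighborhood of the origin and a union of at most $N$ compact convex sets. Define
$$
Q(x):=\kappa|y|^2-|z|^2.
$$
If $|u|\le\gamma|x|$, then $|y||u_y|+|z||u_z|\le\gamma|x|^2$. Expanding the squares gives
$$
\begin{aligned}
Q(x^+)-Q(x)&\ge2\kappa\delta|y|^2-(2\theta+\theta^2)|z|^2-2(1+\theta)\gamma|x|^2-\gamma^2|x|^2\\
&\ge\theta\gamma|y|^2-5\theta|z|^2 .
\end{aligned}\tag{4}
$$

Let $x_0$ maximize $Q$ on $\Omega$. Then $Q(x_0)>0$, so $y_0\ne0$. Take a solution $x_0,\dots,x_N$ in $\Omega$ with $|u_j|\le\gamma|x_j|$, and put $a:=|z_0|$. Since $Q(x_1)\le Q(x_0)$, (4) gives $\gamma|y_0|^2\le5a^2$. Thus $a>0$ and $\gamma|x_0|^2\le6a^2$. Since $|x_j|\le(1+2\theta)^N|x_0|\le1.01|x_0|$, we obtain
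$$
\gamma|x_j|\le1.01\sqrt{6\theta}\,a\le0.08\,a/N,\qquad 0\le j\le N .
$$

We have $|z_{j+1}-\zeta z_j|\le\theta|z_j|+\gamma|x_j|$ and $\sqrt\kappa\,|y_{j+1}-y_j|\le(\kappa\delta+\gamma)|x_j|$. By induction, along the whole solution,
$$
|z_{j+1}-\zeta z_j|\le\frac{0.1a}{N},\qquad 0.9a\le|z_j|\le1.1a,\qquad \sqrt\kappa\,|y_{j+1}-y_j|\le\frac{0.2a}{N}. \tag{5}
$$
By (4) and (5), for $0\le j\le N$,
$$
Q(x_j)\ge Q(x_0)-5\theta N(1.1a)^2\ge Q(x_0)-0.01\,a^2/N^2 .
$$

Two of the $N+1$ points, say $x_j$ and $x_{j+l}$ with $1\le l\le N$, lie in the same convex piece. Since $|\zeta^l-1|=2\sin(\pi l/2N)\ge2l/N$, (5) yields
$$
|z_{j+l}-z_j|\ge1.7\,la/N,\qquad \sqrt\kappa\,|y_{j+l}-y_j|\le0.2\,la/N .
$$
Hence $Q(x_{j+l}-x_j)\le-2a^2/N^2$. The midpoint of the two points belongs to $\Omega$, but
$$
Q\Big(\frac{x_j+x_{j+l}}2\Big)=\frac{Q(x_j)+Q(x_{j+l})}2-\frac{Q(x_{j+l}-x_j)}4\ge Q(x_0)+0.49\,\frac{a^2}{N^2}.
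$$
This contradicts the choice of $x_0$. ∎

**Remark 3.3.** For $N=1$, the proof uses invariance only at $x_0$, which is a boundary point of $\Omega$. Thus every positive level set of every convex CLF contains a point where $|\rho_d(x)|>\gamma|x|$. The bound therefore also applies to the practically stabilizing laws of [4].

### C. Lipschitz stabilization with small gain

The next result adds one unstable mode $y$ to a system that is already stabilized. The feedback excites another mode at resonance until that mode is much larger than $y$. An input that is small relative to $|x|$ then sets $y$ to zero.

The excitation is applied only during a periodic time window. Using time dependence to keep a feedback continuous is a familiar idea; see Coron [10]. Here the time is read from the phase of $y$, so the feedback is static.

**Proposition 3.4.** *Consider the system with state $x=(w,y)\in\mathbb C^p\times\mathbb C$ given by*
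$$
w^+=A_0w+dy+u_w,\qquad y^+=\lambda y+bu_y, \tag{6}
$$
*where $d\in\mathbb C^p$, $b>0$, $|\lambda|\ge1$, and $(\lambda/|\lambda|)^{2N}=1$. Suppose that, for some $\gamma>0$:*

**(E1)** *The system $w^+=A_0w+u_w$ has a regular stabilizer $\varphi_0$ of gain at most $\gamma$.*

**(E2)** *There are $s>0$, a matrix $K$, and a unit row vector $\ell$ such that*
$$
\|K\|\le\gamma,\qquad \big|s-|\lambda|\big|\le b\gamma,\qquad \ell d=0,\qquad \ell(A_0+K)=\zeta s\,\ell .
$$

*Then, for each $\varepsilon>0$, (6) has a regular stabilizer of gain at most $\gamma+3\varepsilon$.*

*Proof.* **Step 1: constants.** Let $F_0(w):=A_0w+\varphi_0(w)$ and $W(w):=\sum_{j\ge0}|F_0^j(w)|$. By (E1), $W$ is continuous and homogeneous, and $|w|\le W(w)\le C_0|w|$ for some $C_0$. Moreover, $W(F_0(w))=W(w)-|w|$.

Fix $a\in(1-1/C_0,1)$. On the unit sphere, the function $W(F_0(w)+dy)-aW(w)$ is bounded, and it is negative on a neighborhood of $\{y=0\}$. By homogeneity, there is $C_1>0$ such that
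$$
W(F_0(w)+dy)\le aW(w)+C_1|y|\qquad\forall (w,y). \tag{7}
$$

Let $\bar s:=\max\{s,|\lambda|\}$. Choose $\Lambda\ge\bar s$ such that $|x^+|\le\Lambda|x|$ whenever $|u|\le(\gamma+3\varepsilon)|x|$. Put
$$
\Lambda_1:=\frac{\Lambda}{\min\{s,|\lambda|\}},\qquad R:=\max\Big\{1,\frac{2C_1}{1-a}\Big\}.
$$
Choose, in this order, an integer $L_1$, a number $\tau>0$, an integer $L$, and a multiple $T>L+2$ of $2N$ such that
$$
\begin{gathered}
L_1\ge\frac{s\Lambda_1(R+1)}{\varepsilon},\qquad
2\tau\le\min\Big\{\frac1{\Lambda_1^{L_1}(R+1)},\frac{b\varepsilon}{\bar s}\Big\},\qquad
L>L_1+1+\frac{s}{\varepsilon\tau},\\
\frac{\pi}{T}\le\frac{b\varepsilon}{\bar s},\qquad C_0\,a^{T-L-2}\Lambda^{L+2}\le\frac18 .
\end{gathered}\tag{8}
$$

**Step 2: the feedback.** For $y=0$, set $u=(\varphi_0(w),0)$. For $y\ne0$, let $\omega:=y/|y|$ and $\sigma:=\omega^T$, and define the clock $t\in[0,T)$ by $\omega^{2N}=e^{2\pi\mathrm it/T}$. Set
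$$
\beta:=\operatorname{clip}(\min\{t,L+2-t\}),\qquad q:=\frac{|y|}{\tau|x|},
$$
$$
c:=\beta\operatorname{clip}(2q-1),\qquad h:=1-\beta\operatorname{clip}(2-q).
$$
Define
$$
u_w:=(1-c)\varphi_0(w)+c\big(Kw+\varepsilon\zeta\sigma|y|\,\ell^*\big),
$$
and define $u_y$ by requiring that
$$
y^+=h\,e^{\mathrm i\pi/(NT)}\,\frac{\lambda}{|\lambda|}\,\big((1-c)|\lambda|+cs\big)\,y. \tag{9}
$$

This feedback is homogeneous. To bound its gain, compare it with
$$
(1-c)\big(\varphi_0(w),0\big)+c\Big(Kw,\ \frac{\lambda}{|\lambda|}\frac{s-|\lambda|}{b}\,y\Big),
$$
which has norm at most $\gamma|x|$. Since $(1-h)|y|\le2\tau|x|$, the difference has norm at most
$$
\varepsilon|y|+\frac{\bar s}{b}\Big(2\tau+\frac\pi T\Big)|x|\le3\varepsilon|x|.
$$
The gain is therefore at most $\gamma+3\varepsilon$.

On $\{y\ne0\}$, the functions $\sigma,c,h$ have local Lipschitz constants $O(1/|y|)$. In the feedback they are multiplied by $y$ or $|y|$, except in the term $c\,(Kw-\varphi_0(w))$, which vanishes unless $|y|\ge\tau|x|/2$. The local Lipschitz constants of the feedback are thus uniformly bounded on $\{y\ne0\}$. The feedback is also continuous at $\{y=0\}$, a subspace of real codimension two. It is therefore globally Lipschitz.

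By Lemma 2.3, it remains to show that every solution converges to zero. If $y$ vanishes at some time, it remains zero, and convergence follows from (E1). So consider a solution with $y_j\ne0$ for all $j$. Then $h_j>0$ for all $j$, and (9) gives
$$
t_{j+1}=t_j+1 \pmod T,\qquad \sigma_{j+1}=\zeta\sigma_j .
$$

**Step 3: $|w_j|>R|y_j|$ whenever $t_j\in[0,1)$.** Suppose that this fails at some time, which we relabel as $j=0$. Let $r_j:=|x_j|/|y_j|$, so that $r_0\le R+1$. Whenever $r_j\le1/(2\tau)$, we have $h_j=1$ and $r_{j+1}\le\Lambda_1r_j$. By (8),
$$
h_j=1\quad(0\le j\le L_1),\qquad r_1\le\Lambda_1(R+1).
$$

For $1\le j\le L$ we have $\beta_j=1$. Then $h_j>0$ forces $r_j<1/\tau$, and hence $c_j=1$. For these $j$, (E2) and (9) give
$$
\ell w_{j+1}=\zeta\big(s\,\ell w_j+\varepsilon\sigma_j|y_j|\big),\qquad |y_{j+1}|=h_js|y_j| .
$$
The numbers $\xi_j:=\operatorname{Re}(\bar\sigma_j\ell w_j)/|y_j|$ thus satisfy $|\xi_j|\le r_j$ and
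$$
\xi_{j+1}=\frac{\xi_j+\varepsilon/s}{h_j},\qquad 1\le j\le L .
$$
It follows that $\xi_{L_1+1}=\xi_1+L_1\varepsilon/s\ge0$. Since $0<h_j\le1$, we then get $\xi_L\ge(L-L_1-1)\varepsilon/s>1/\tau$. This contradicts $r_L<1/\tau$.

**Step 4: convergence.** Relabel time so that $t_0\in[0,1)$. For $L+2\le j<T$ we have $\beta_j=0$. At these steps, $w_{j+1}=F_0(w_j)+dy_j$ and $|y_{j+1}|\ge|y_j|$. Using (7), (8), and Step 3 at time $T$, we obtain
$$
|w_T|\le C_0a^{T-L-2}\Lambda^{L+2}|x_0|+\frac{C_1}{1-a}|y_T|\le\frac{|x_0|}8+\frac{|w_T|}2 .
$$
Hence $|x_T|\le2|w_T|\le|x_0|/2$. The same estimate holds over each later period, and $|x_{j+1}|\le\Lambda|x_j|$ at every step. The solution converges to zero. ∎

### D. Sharpness of the upper bound

Fix integers $m,k\ge1$ and numbers $\kappa\ge1$ and $\gamma\in(0,1/2]$. Take $\nu>0$ if $k\ge2$, and $\nu=0$ if $k=1$. Let $\eta_0:=(\nu^{k-1}\gamma)^{1/k}$, understood as $\gamma$ when $k=1$. Put
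$$
\mu_i:=1-\gamma^2+i(\gamma+\eta_0)\quad(0\le i\le m),\qquad \delta:=\mu_m-1 .
$$
Let $J$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. With $y\in\mathbb C$ and $z^0,\dots,z^m\in\mathbb C^k$, consider
$$
y^+=\mu_my+u_y/\kappa,\qquad (z^i)^+=\zeta(\mu_iI+\nu J)z^i+u^i\quad(0\le i\le m). \tag{10}
$$

The real form of a complex matrix is unitarily similar to the direct sum of that matrix and its conjugate. Since $0<\mu_0<1<\mu_1$, (10) is a system (1) of type $(m,\kappa,k,\nu)$ and dimension $2k(m+1)+2$.

We claim that
$$
\gamma_{\rm reg}\le\gamma. \tag{11}
$$
The block $z^0$ is stable with zero input. We add the remaining complex coordinates one at a time, using Proposition 3.4, in the order
$$
z^1_1,\dots,z^1_k,\ \dots,\ z^m_1,\dots,z^m_k,\ y.
$$
In this order, each enlarged system has the form (6).

- For a coordinate of $z^i$, we have $\lambda=\zeta\mu_i$ and $b=1$, and $d$ is supported in block $i$. Let $K$ apply the input $\zeta\gamma z^{i-1}_1$ to the last coordinate of block $i-1$, and zero elsewhere. Let $\ell$ be supported in block $i-1$, with entries proportional to $(\eta_0^{k-1},\eta_0^{k-2}\nu,\dots,\nu^{k-1})$; for $k=1$ its single entry is $1$. Since $\eta_0^k=\nu^{k-1}\gamma$, we get $\ell(A_0+K)=\zeta(\mu_{i-1}+\eta_0)\ell$. Thus (E2) holds with $s=\mu_{i-1}+\eta_0=\mu_i-\gamma$.
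- For the last coordinate $y$, we have $\lambda=\mu_m$, $b=1/\kappa$, and $d=0$. Then (E2) holds with $K=0$, $s=\mu_m$, and $\ell w=z^m_k$.

Condition (E2) remains true when its gain bound is increased. Each of the $mk+1$ steps therefore adds an arbitrarily small amount to the gain, which proves (11).

On the other hand, $|\mu_i-1|\le\delta$ for all $i$. Proposition 3.2 thus gives
$$
\gamma_N\ge\frac{\kappa\delta}{1+2\theta}\qquad\text{whenever }\ \theta:=\kappa\delta+\nu\le10^{-3}N^{-3}. \tag{12}
$$

**Theorem 3.5.** *Given integers $m,N\ge1$ and $\kappa\ge1$, consider all systems (1) in which $A$ is normal with $m$ distinct eigenvalue moduli larger than one and $B$ has condition number $\kappa$. Over this class,*
$$
\sup\frac{\gamma_{\rm mn}}{\gamma_*}=\sup\frac{\gamma_{\rm mn}}{\gamma_{\rm reg}}=\sup\frac{\gamma_N}{\gamma_{\rm reg}}=2m\kappa .
$$
*The suprema are approached in dimension $2m+4$. The first two are approached by real diagonal $A$ and $B$.*

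*Proof.* For normal $A$, $\|A\|=\operatorname{spr}(A)$. By (2) and Proposition 3.1,
$$
\frac{\gamma_N}{\gamma_{\rm reg}}\le\frac{\gamma_{\rm mn}}{\gamma_{\rm reg}}\le\frac{\gamma_{\rm mn}}{\gamma_*}\le2m\kappa .
$$
Take (10) with $k=1$, so that $\delta=2m\gamma-\gamma^2$. For small $\gamma$, (11) and (12) give
$$
\frac{\gamma_N}{\gamma_{\rm reg}}\ge\frac{\kappa(2m-\gamma)}{1+2\kappa\delta},
$$
which tends to $2m\kappa$ as $\gamma\to0$. For $N=1$ we have $\zeta=-1$, so the system is real diagonal. ∎

In particular, for even $n\ge6$, the worst ratio $\gamma_{\rm mn}/\gamma_*$ over normal plants of dimension $n$ and condition number $\kappa$ lies between $(n-4)\kappa$ and $2n\kappa$.

**Theorem 3.6.** *Given integers $m,N\ge1$ and $k\ge2$, and numbers $\kappa\ge1$ and $0<\nu\le10^{-4}N^{-3}$, the following hold for all sufficiently small $\gamma>0$.*

1. *Every system (1) of type $(m,\kappa,k,\nu)$ with $\gamma_*\le\gamma$ satisfies*
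$$\gamma_{\rm mn}\le2.01\,m\kappa\,(\nu^{k-1}\gamma)^{1/k}.$$
2. *Some system of that type, of dimension $2k(m+1)+2$, satisfies $\gamma_{\rm reg}\le\gamma$ and*
$$\gamma_{\rm mn}\ge\gamma_N\ge0.99\,m\kappa\,(\nu^{k-1}\gamma)^{1/k}.$$

*In particular, for each $N$, the ratio $\gamma_N/\gamma_{\rm reg}$ is unbounded over the systems $x^+=Ax+u$ in $\mathbb R^{10}$ with $\|A\|\le2$.*

*Proof.* We have $\|A\|/\operatorname{spr}(A)\le1+\nu$, and $\eta(\gamma)/\eta_0\to1$ as $\gamma\to0$. Item 1 follows from Proposition 3.1.

For item 2, take (10). Then $\delta\ge m\eta_0$, and $\delta\to0$ as $\gamma\to0$. Hence (11) and (12) give the claim. For the last statement, take $m=\kappa=1$ and $k=2$, and let $\gamma\to0$. ∎

**Remark 3.7.** The loss comes from (M2d) and not from pointwise minimization. Let $\varphi$ be a regular stabilizer of (1), with closed-loop map $F$. Then $V(x)=\sum_{j\ge0}|F^j(x)|^2$ is a CLF with $\alpha_3(s)=s^2$, and $\varphi(x)\in\mathcal T_d(x)$. Every minimum norm selection from $\mathcal T_d$ is stabilizing and pointwise no larger than $\varphi$, although it need not be unique or continuous.

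There is no corresponding loss for the flow $\dot x=Ax+Bu$. By Kurzweil's theorem [11], a continuous vector field with a globally asymptotically stable origin has a smooth, proper, strict Lyapunov function. Applied to the closed loop of any continuous stabilizer, this gives a CLF whose derivative is affine in $u$. For a small enough decrease rate, its minimum norm law is pointwise no larger than that stabilizer.

**Remark 3.8.** The results persist if the state may also flow, everywhere, according to $\dot x=-x$. The lower bounds use only jumps, the quadratic CLF of Proposition 3.1 decreases along this flow, and homogeneous jump maps commute with it.

Invertibility of $B$ is essential to our arguments. With fewer inputs than states, (M2d) no longer forces $V$ to be convex, and we make no claim in that case. The comparison also concerns gain only: the stabilizers of Proposition 3.4 can have large transients.

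## IV. Examples

The first example has the least possible dimension, since $\gamma_{\rm mn}=\gamma_*=(|A|-1)/|B|$ for scalar systems.

**Example 4.1 (Two modes and a weak actuator).** For $0<\delta\le1/10$, consider the system with state $x=(y,z)\in\mathbb R^2$ given by
$$
y^+=-(1+\delta)y+\delta^2u_1,\qquad z^+=-(1-\delta)z+u_2 .
$$
We show that $\gamma_{\rm reg}\le\sqrt{10}\,\delta$ and $\gamma_{\rm mn}\ge1/5$.

For the first bound, let $\psi(x)$ be the median of the three numbers $-|x|$, $(1+\delta)y/\delta^3$, and $|x|$. The feedback
$$
u=(\delta\psi(x),-3\delta\psi(x))
$$
is globally Lipschitz and homogeneous, with gain at most $\sqrt{10}\,\delta$. If $(1+\delta)|y|\le\delta^3|x|$ at some step, then $y$ is zero from the next step on, and $z$ decays.

Otherwise, $|x_j|/|y_j|$ is bounded, $y_j$ alternates in sign, and $|y_{j+1}|\le(1+\delta)|y_j|$. The variable $\xi=z\operatorname{sign}y$ then satisfies
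$$
\xi^+=(1-\delta)\xi+3\delta|x|.
$$
If $\xi$ were ever positive, it would grow by a factor of at least $1+2\delta$ at each later step, making $|x_j|/|y_j|$ unbounded. Hence $\xi_j\le0$ for all $j$. This gives $|\xi_{j+1}|\le(1-\delta)|\xi_j|$ and $3\delta|x_j|\le|\xi_j|$, so $x_j\to0$. By Lemma 2.3, the feedback is a regular stabilizer.

For the second bound, suppose that $\Omega$ is a compact, convex, $\frac15$-invariant neighborhood of the origin. Let $Y$ and $Z$ be the maxima of $|y|$ and $|z|$ on $\Omega$.

Invariance at a point with $|y|=Y$ gives $Y\le\delta(Y+Z)/5$, so $Y\le\delta Z/4$. A point with $|z|=Z$ has a successor in $\Omega$ whose $z$ component has the opposite sign and magnitude at least
$$
(1-\delta)Z-(Y+Z)/5\ge2Z/3.
$$
Thus $\Omega$ contains points with $z\ge2Z/3$ and points with $z\le-2Z/3$.

Write $\Omega\cap\{z=0\}=[-h_-,h_+]\times\{0\}$. Replacing $\Omega$ by $-\Omega$ if necessary, assume that $h_+\ge h_-$. A supporting line at $(-h_-,0)$ gives $y\ge-h_-+pz$ on $\Omega$ for some $p$. The points just found show that $|p|\le3Y/Z\le\delta$. An admissible successor of $(h_+,0)$ must then satisfy
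$$
-(1+\delta)h_++\frac{\delta^2h_+}5\ \ge\ y^+\ \ge\ -h_+-\frac{\delta h_+}5 ,
$$
which is impossible. Hence $\gamma_{\rm mn}\ge\gamma_1\ge1/5$.

For $\delta=10^{-4}$, every minimum norm law satisfying (M2d) thus has more than $600$ times the gain of the explicit feedback above.

**Example 4.2 (A diagonal plant with identity input matrix).** Take (10) with $N=k=\kappa=1$, $m=50$, and $\gamma=10^{-6}$. This is the system $x^+=Ax+u$ on $\mathbb R^{104}$ with
$$
A=\operatorname{diag}(\mu_{50}I_2,-\mu_0I_2,\dots,-\mu_{50}I_2),\qquad \mu_i=1-10^{-12}+2i\cdot10^{-6}.
$$
By (11) and (12), $\gamma_{\rm reg}\le10^{-6}$ and $\gamma_{\rm mn}\ge99.9\cdot10^{-6}$. By Theorem 3.5, the ratio $\gamma_{\rm mn}/\gamma_{\rm reg}$ cannot exceed $100$ for any normal plant with $m=50$ and $\kappa=1$.
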